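\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}

\title{Loss of Control in a Large-Scale Principal-Agent Hierarchy:\\ A Sharp Threshold for Piece-Rate Contracts under Exponential Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a continuous-time chain of $N$ identical players with exponential utility and a positive outside wage. Each may hire the next and pay him on a noisy measure of his division's output, with noises that are not perfectly correlated. Piece rates may depend on history, but pay is not deferred. For any continuous effort cost on a compact set, a one-player test decides whether moral hazard limits the size of the hierarchy. If no piece rate passes the test, employment and profit are bounded in $N$. If some rate below one passes, both grow linearly. The transition can be discontinuous. For every finite menu of rates we compute the profit up to $O(1)$ from an explicit ladder of self-sustaining rates. For a continuum of rates we compute the limiting profit per player when the ladder has one rung and effort is Lipschitz there. This limit can increase with the noise and with the outside wage. In a variant with accumulating shocks, full employment and quadratic cost, profit has order $N$, $N^{2/3}$ or $N^{1/2}$.
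\end{abstract}

\section{Introduction}

The owner of a large organization contracts with few of its members. She gives incentives to a manager, who decides how much of them to pass to his subordinate, and so on:
\[
\text{Player }0\ \rightarrow\ \text{Player }1\ \rightarrow\ \cdots\ \rightarrow\ \text{Player }N .
\]
A manager who receives a fraction of output undervalues the effort of everyone below him, so incentives tend to weaken on the way down. Does this loss of control limit the size of the organization?

The question is an old one. Williamson \cite{Williamson} obtained a finite size by assuming that a fixed fraction of compliance is lost at each tier. Calvo and Wellisz \cite{CW} showed by a replication argument that the limit can disappear, depending on the supervision technology, and Qian \cite{Qian} developed their monitoring model further. McAfee and McMillan \cite{MM} derived diseconomies of scale from accumulating information rents. See \cite{Mookherjee} for a survey, \cite{BLW} for delegation with private contracts, and \cite{ILZ} for chains of peer monitors under a central contract.

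For hidden effort with Brownian noise, in the tradition of \cite{HM,Sannikov}, the study of long chains was begun by Miller and Yang \cite{MY}. They reduce the design problem to a dynamic program whose dimension does not depend on $N$. Their chain is driven by a single Brownian motion, and they point out that the reduction relies on the intermediaries being risk-neutral over payments. Sung \cite{Sung} and Hubert \cite{Hubert} treat risk-averse managers with independent shocks, and Hubert explains how to add further levels. Li and Yu \cite{LY} characterize the equilibria of multi-level linear-quadratic Stackelberg games. These works concern a fixed number of levels. We know of no result that determines what happens to a risk-averse contracting chain as its depth grows.

In this paper we answer that question for identical players with exponential utility, imperfectly correlated monitoring noise, and contracts without deferred pay. The answer depends on one function,
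\begin{equation}\label{h}
h(z):=\max_{a}\{za-c(a)\}-w-\tfrac r2z^2 .
\end{equation}
Here $c$ is the cost of effort, $w>0$ is the outside wage, and $r$ is risk aversion times the variance rate of the difference between two adjacent output measures. Thus $h(z)$ is the gain of a player who is paid the piece rate $z$ and hands the same contract to his subordinate.

Our first contribution is a threshold theorem. If $h$ is negative at every admissible rate, the hierarchy stops growing at a finite size, however many players are available. Otherwise let $\alpha$ be the lowest rate with $h(\alpha)\ge0$. Then the profit per available player is asymptotically at least $1-\alpha$ times the least effort that is optimal at the rate $\alpha$. This bound holds even when $h$ only touches zero, so an arbitrarily small change of parameters can turn linear growth into bounded size. No convexity or smoothness of $c$ is needed.

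Our second contribution is to identify the incentives that survive in a deep hierarchy. With any finite menu of rates, only the rungs of an explicit ladder can be sustained over many levels, and the highest rung determines the profit. With a continuum of rates we prove the corresponding formula when there is a single rung, under a Lipschitz condition. Since the owner does not choose the rungs, she can benefit from a higher outside wage or from noisier monitoring.

Finally, we show that the same test applies when shocks accumulate along the chain, as in \cite{Sung,Hubert}, all players are employed and $w=0$. If the first unit of effort is costly, it then separates linear growth from growth of order at most $\sqrt N$.

The main difficulty is that the iteration from one level to the next is neither concave nor monotone. A manager cares about what his subordinate chooses, and that choice can jump under small changes in the subordinate's options. Our main tool, Lemma \ref{lem:compare}, compares hierarchies of two consecutive depths. It shows that they behave identically up to a rate at which one of them already produces output proportional to its depth. The idea that a state can be stable because leaving it starts a slide to a worse one is familiar from dynamic collective choice \cite{AES,Gieczewski} and from step-function equilibria under time-inconsistent preferences \cite{KS}. Our argument for finite size resembles the gap case of the Coase conjecture \cite{GSW}.

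Section \ref{sec:setting} gives the model and the two main theorems. Section \ref{sec:contract} reduces the contracting problem to an iteration. Sections \ref{sec:threshold} and \ref{sec:ladder} prove the main theorems, Section \ref{sec:cumulative} treats accumulating shocks, and Section \ref{sec:examples} works out examples.

\section{Problem Formulation}\label{sec:setting}

\subsection{Mathematical Setup}

Fix $T,\gamma,\sigma,w>0$ and $\rho\in[0,1)$. Efforts lie in a compact set $\sA\subset[0,\infty)$ containing $0$, with maximum $\bar a$. The cost $c:\sA\to[0,\infty)$ is continuous and $c(0)=0$. Piece rates lie in a nonempty compact set $\sZ\subseteq[0,1]$.

Let $X=(X_1,\dots,X_N)$ be the coordinate process on $C([0,T];\mathbb R^N)$, started at zero, with augmented filtration $\mathcal F$. All controls are progressively measurable. Efforts $A=(A_1,\dots,A_N)$ determine a measure $\mathbb P^A$ under which
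\begin{equation}\label{dyn}
dX_k=(A_k+\cdots+A_N)\,dt+\sigma\,dB_k ,
\end{equation}
where the $B_k$ are standard Brownian motions with pairwise correlation $\rho$. By Girsanov's theorem these measures exist and are mutually equivalent. The dynamics of \cite{MY} correspond to $\rho=1$.

A \emph{contract} for Player $k$ consists of an employment indicator $I_k\in\{0,1\}$ with $I_k\le I_{k-1}$, a bounded salary $S_k$ of either sign, and a piece rate $Z_k$. Here $I_0=1$. When $I_k=1$ we require $Z_k\in\sZ$ and $A_k\in\sA$. When $I_k=0$ we set $S_k=Z_k=A_k=0$. Player $k-1$ pays Player $k$
\[
dR_k=S_k\,dt+Z_k\,dX_k,\qquad R_k(0)=0 .
\]
All processes with index $N+1$ are zero. At time $t$, the certainty equivalent of Player $k$'s future net income, relative to his outside wage, is
\[
J^k(t):=-\frac1\gamma\log\mathbb E^A\Big[\exp\Big(-\gamma\int_t^T dR_k-dR_{k+1}-I_k\big(w+c(A_k)\big)ds\Big)\,\Big|\,\mathcal F(t)\Big].
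\]
Player 0 is risk-neutral, with payoff $J^0:=\mathbb E^A[X_1(T)-R_1(T)]$.

\subsection{Economic Problem}

A \emph{plan from level $k$} lists the contracts and efforts of Players $k,\dots,N$. The following definition proceeds backward from $k=N$.

\begin{definition}\label{def:enf}
Given the processes of the players above him, a plan from Player $k$'s level is \emph{enforceable} if:
\begin{enumerate}
\item[(E1)] its restriction to level $k+1$ is enforceable, when $k<N$;
\item[(E2)] with his own contract fixed, Player $k$ cannot raise $J^k(0)$ by changing $A_k$ and the plan from level $k+1$ in any way that respects (E1);
\item[(E3)] $J^k(t)=0$ almost surely for every $t\in[0,T]$.
\end{enumerate}
The \emph{profit} $V_N$ is the supremum of $J^0/T$ over enforceable plans from level $1$.
\end{definition}

Condition (E2) lets a player shirk, rewrite his subordinate's contract, or dismiss him. As usual, an indifferent player follows the recommendation from above.

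Condition (E3) says that pay is not deferred: at every date the relationship is worth exactly the outside option. This is a modeling assumption, stronger than participation at time zero. It prevents a manager from using later salary to unload his own shocks on his subordinate. It leads to payments of the same form as those of \cite[Remark 1]{MY}, with an arbitrary history-dependent rate in $\sZ$. As in the relaxed problem of \cite{MY}, controls may use the whole filtration. There will be an optimal plan with constant controls, in which $R_k(T)$ depends on $X_k(T)$ alone.

\subsection{Main Results}

Set
\[
r:=2\gamma\sigma^2(1-\rho)>0,\qquad \kappa:=\gamma\sigma^2\rho\ge0,
\]
and define $h$ on $[0,1]$ by \eqref{h}. Let $\sA(z):=\argmax_{a\in\sA}\{za-c(a)\}$, with least and greatest elements $a^-(z)$ and $a^+(z)$. These are the one-sided derivatives of a convex function. In particular $a^+(y)\uparrow a^-(z)$ as $y\uparrow z$.

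Statements about plans hold for almost every $(t,\omega)$. Error terms depend only on the data of the model.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] Suppose $h<0$ on $\sZ$. Then there is $N_0$ such that, for all $N\ge N_0$, we have $V_N=V_{N_0}$ and no enforceable plan employs more than $N_0$ players.
\item[(b)] Otherwise let $\alpha:=\min\{z\in\sZ:h(z)\ge0\}$. Then $a^-(\alpha)>0$ and
\[
\liminf_{N\to\infty}V_N/N\ \ge\ (1-\alpha)\,a^-(\alpha).
\]
If $\alpha<1$, both $V_N$ and the number employed in an optimal plan have order $N$.
\item[(c)] In case (b), suppose that $\sZ=[0,1]$ and that, for some $\Lambda>0$,
\begin{equation}\label{single}
h(z)<(z-\alpha)a^-(\alpha)\quad\text{and}\quad a^+(z)\le a^-(\alpha)+\Lambda(z-\alpha)\qquad\forall z\in(\alpha,1].
\end{equation}
Then $V_N/N\to(1-\alpha)a^-(\alpha)$. If $\alpha<1$, optimal plans employ $N-o(N)$ players, whose rates satisfy $\sum_k|Z_k-\alpha|=o(N)$.
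\end{enumerate}
\end{theorem}

The first inequality in \eqref{single} holds automatically at the threshold, where $\max h=0$. The second holds, for example, when $\sA$ is an interval and $c$ is strongly convex.

Now let $\sZ$ be finite. Start from $\alpha_0:=-\infty$ and $\ell_0:=0$, and define
\begin{equation}\label{ladder}
\begin{split}
\alpha_{i+1}&:=\min\{z\in\sZ:\ z>\alpha_i,\ h(z)\ge\ell_i(z)\},\\
\ell_{i+1}(z)&:=h(\alpha_{i+1})+(z-\alpha_{i+1})\,a^+(\alpha_{i+1}),
\end{split}
\end{equation}
for as long as the set is nonempty. This produces \emph{rungs} $\alpha_1<\dots<\alpha_d$, with $d\ge0$. The number $\ell_i(z)$ is what a long chain working at the rate $\alpha_i$ is worth, per member, to a manager whose own rate is $z$. The next rung is the first rate at which he does at least as well by maintaining his own rate.

\begin{theorem}\label{thm:ladder}
If $\sZ$ is finite, then
\[
V_N=N\,\ell_d(1)+O(1).
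\]
In every enforceable plan, all but $O(1)$ of the employed players have a rung as their rate. If $d\ge1$ and $\alpha_d<1$, every optimal plan employs $N-O(1)$ players at the rate $\alpha_d$.
\end{theorem}

\begin{remark}
The first inequality in \eqref{single} says that there is no second rung. When $\sZ=[0,1]$ and \eqref{single} fails, we prove linear growth, but we do not prove that $V_N/N$ converges. In particular, we do not claim that refining the menu commutes with $N\to\infty$.
\end{remark}

\section{Contract for the Risk-Averse Hierarchy}\label{sec:contract}

In this section we describe all enforceable plans. The verification argument is of the kind used in \cite{HM,MY,Hubert}.

\subsection{Chains}

A \emph{chain} is a finite, possibly empty, list $P=((z_1,a_1),\dots,(z_L,a_L))$ in $\sZ\times\sA$, read from the top. Its length is $|P|=L$, and its top rate is $\tau(P):=z_1$, with $\tau(\emptyset):=0$. We write $(y,a)\oplus Q$ for the chain obtained by placing $(y,a)$ above $Q$. With $z_{L+1}:=0$, the output and cost of $P$ are
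\[
m(P):=\sum_{j=1}^La_j,\qquad
K(P):=\sum_{j=1}^L\Big[w+c(a_j)+\frac r2z_j^2+\frac\kappa2(z_j-z_{j+1})^2\Big].
\]
Its value to a manager with rate $z\in[0,1]$ is
\[
U_z(P):=z\,m(P)-K(P)-\frac\kappa2\big(z-\tau(P)\big)^2 .
\]
Starting from $\cE_0:=\{\emptyset\}$, define
\begin{equation}\label{iteration}
\begin{split}
\Phi_n(z)&:=\max_{P\in\cE_n}U_z(P),\qquad \cO_n(z):=\argmax_{P\in\cE_n}U_z(P),\\
\cE_{n+1}&:=\{\emptyset\}\cup\{(y,a)\oplus Q:\ y\in\sZ,\ a\in\sA(y),\ Q\in\cO_n(y)\}.
\end{split}
\end{equation}
By induction, $\cE_n$ is compact, $\Phi_n$ is continuous, and $\cO_n$ has nonempty values and a closed graph. Hence $\cO_n$ has a Borel selection.

\subsection{The Contract}

Given a plan, let $P_k(t)$ be the chain of pairs $(Z_j(t),A_j(t))$ of the employed players $j\ge k$.

\begin{proposition}\label{prop:reduction}
A plan from level $k$ is enforceable if and only if, almost everywhere, $P_k\in\cE_{N-k+1}$ and every employed player $j\ge k$ has the salary
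\begin{equation}\label{salary}
S_j=-h(Z_j)-\frac r4Z_j^2-\Phi_{N-j}(Z_j).
\end{equation}
Consequently
\begin{equation}\label{value}
V_N=\max_{P\in\cE_N}\Big\{U_1(P)+\frac\kappa2(1-\tau(P))^2+\frac r4\tau(P)^2\Big\}=\Phi_N(1)+O(1).
\end{equation}
An enforceable plan is optimal exactly when $P_1$ attains this maximum almost everywhere.
\end{proposition}

\begin{proof}
We use backward induction on $k$. Along the way we show that the expected pay rate in an enforceable plan is
\begin{equation}\label{pay}
S_k+Z_k\,m(P_k)=K(P_k)-\frac r4\tau(P_k)^2 .
\end{equation}
Both claims are trivial for the empty plan from level $N+1$.

The martingale part of Player $k$'s net income is $Y:=\sigma\int(Z_k\,dB_k-Z_{k+1}\,dB_{k+1})$. His risk premium is
\[
\frac\gamma2\frac{d\langle Y\rangle}{dt}=\frac r4\big(Z_k^2+Z_{k+1}^2\big)+\frac\kappa2(Z_k-Z_{k+1})^2 .
\]
Let $g$ be the drift of his net income minus this premium. The rates are bounded, so the stochastic exponential of $-\gamma Y$ defines an equivalent measure $\mathbb Q$, and
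\begin{equation}\label{tilt}
e^{-\gamma J^k(t)}=\mathbb E^{\mathbb Q}\Big[\exp\Big(-\gamma\int_t^Tg\,ds\Big)\,\Big|\,\mathcal F(t)\Big].
\end{equation}
Thus (E3) says that the continuous finite-variation process $\exp(-\gamma\int_0^tg\,ds)$ is a $\mathbb Q$-martingale. This is equivalent to $g=0$ almost everywhere.

Assume (E1). By the inductive hypothesis, $P_{k+1}\in\cE_{N-k}$ and
\begin{align*}
g&=I_k\Big[S_k-w-\frac r4Z_k^2+Z_kA_k-c(A_k)+U_{Z_k}(P_{k+1})\Big]\\
&\le I_k\Big[S_k+h(Z_k)+\frac r4Z_k^2+\Phi_{N-k}(Z_k)\Big]=:\bar g .
\end{align*}
On $\{I_k=1\}$, equality holds exactly when $A_k\in\sA(Z_k)$ and $P_{k+1}\in\cO_{N-k}(Z_k)$. The functional $\bar g$ depends only on Player $k$'s own contract. By measurable selection and the inductive hypothesis, he has a deviation that respects (E1) and attains $\bar g$.

If (E3) holds, then $\bar g\ge g=0$. By \eqref{tilt}, the deviation is then strictly profitable unless $\bar g=0$ almost everywhere. Conversely, if $g=\bar g=0$, then (E3) holds and no deviation is profitable. So, given (E1), enforceability is equivalent to $g=\bar g=0$, which is the stated condition. Rearranging $g=0$ gives \eqref{pay}.

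Finally, \eqref{pay} shows that Player 0 earns $m(P_1)-K(P_1)+\frac r4\tau(P_1)^2$ per unit time in expectation. This is the expression maximized in \eqref{value}.
\end{proof}

\subsection{Passing Rates Down}

Write
\[
s(z;y,a):=za-c(a)-w-\frac r2y^2 .
\]
If $a\in\sA(y)$, then $s(z;y,a)=h(y)+(z-y)a$. For such $a$ and $P=(y,a)\oplus Q$, expanding the definitions gives
\begin{align}
U_z(P)&=h(y)+U_y(Q)+(z-y)\,m(P)-\frac\kappa2(z-y)^2\label{id1}\\
&=s(z;y,a)+U_z(Q)+\kappa(z-y)\big(y-\tau(Q)\big).\label{id2}
\end{align}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] For $z\in\sZ$ we have $\Phi_{n+1}(z)\ge\Phi_n(z)+h(z)$.
\item[(ii)] If $z\in\sZ$ and $P\in\cO_n(z)$, then $\tau(P)\le z$. Hence rates are nonincreasing down every chain in $\cE_n$.
\item[(iii)] If $P\in\cE_n$ and $z\in[0,1]$, then $0\le\sum_js(z;z_j,a_j)-U_z(P)\le\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take $y=z$ and $Q\in\cO_n(z)$ in \eqref{id1}.

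We prove (ii) by induction. Let $P=(y,a)\oplus Q\in\cE_{n+1}$ with $y>z$. Then $s(z;y,a)<h(z)$ because $r>0$, and $\tau(Q)\le y$ by the inductive hypothesis. By \eqref{id2} and (i), $U_z(P)<h(z)+\Phi_n(z)\le\Phi_{n+1}(z)$.

The difference in (iii) is $\frac\kappa2(z-\tau(P))^2+\frac\kappa2\sum_j(z_j-z_{j+1})^2$. The last sum is at most $1$ by (ii).
\end{proof}

\section{The Threshold}\label{sec:threshold}

This section proves the three parts of Theorem \ref{thm:main} in order.

\subsection{Bounded Size}

Where $h$ is negative, additional depth eventually has no effect on a manager's choice.

\begin{lemma}\label{lem:stationary}
Let $\zeta\in[0,1]$ and suppose $h<0$ on $\sZ\cap[0,\zeta]$. Then there is $n_0$ such that $\cO_n(z)=\cO_{n_0}(z)$ for all $n\ge n_0$ and all $z\in\sZ\cap[0,\zeta]$.
\end{lemma}

\begin{proof}
Choose $\eta>0$ with $h\le-2\eta$ on $\sZ\cap[0,\zeta]$, and put $\varepsilon:=\eta/(\bar a+\kappa+1)$. Let $\beta\le\zeta$, and suppose that $\cO_n(y)$ is independent of $n\ge n_1$ for all $y\in\sZ\cap[0,\beta)$. This is vacuous for $\beta=0$. It suffices to extend the property, with a larger $n_1$, to all $z\in\sZ\cap[0,\zeta]$ with $\beta\le z<\beta+\varepsilon$.

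The set $\mathcal D:=\{\emptyset\}\cup\{P\in\cE_n:\tau(P)<\beta\}$ is the same for all $n>n_1$. Put $\Psi(z):=\sup_{\mathcal D}U_z$. Then $\Phi_n(z)\ge\Psi(z)\ge-\kappa/2$ for $n>n_1$.

Let $n>n_1$, and suppose $\cO_{n+1}(z)$ contains a chain $(y,a)\oplus Q\notin\mathcal D$. Then $\beta\le y\le z$, so \eqref{id2} gives
\begin{equation}\label{drop}
\Phi_{n+1}(z)\le h(y)+\varepsilon(\bar a+\kappa)+\Phi_n(z)\le\Phi_n(z)-\eta .
\end{equation}
In all cases, therefore, $\Phi_{n+1}(z)\le\max\{\Psi(z),\Phi_n(z)-\eta\}$. Since $\Phi_{n_1+1}\le(n_1+1)\bar a$, there is $n_2>n_1$, independent of $z$, such that $\Phi_n(z)=\Psi(z)$ for $n\ge n_2$. For these $n$ the inequality \eqref{drop} is impossible. Hence $\cO_{n+1}(z)$ is the set of maximizers of $U_z$ in $\mathcal D$, which does not depend on $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Take $\zeta=1$ and $N_0=n_0+1$. By \eqref{iteration}, $\cE_N=\cE_{N_0}$ for all $N\ge N_0$. Now apply Proposition \ref{prop:reduction}.
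\end{proof}

\subsection{Comparing Consecutive Depths}

The bound obtained by iterating Lemma \ref{lem:basic}(i) has slope $h(z)$, which is zero at best when the parameters are at the threshold. To do better, we must show that a long productive chain is actually chosen at some rate not exceeding $\alpha$.

The function $z\mapsto U_z(P)+\frac\kappa2z^2$ is affine. We call its slope
\[
p(P):=m(P)+\kappa\,\tau(P)
\]
the \emph{slope of $P$}. Among any fixed set of chains, a maximizer of $U_z$ has slope at least that of any maximizer of $U_y$ when $z>y$. Let $\widehat\cO_n(z)$ be the set of maximizers of $U_z$ over the union $\cE_n\cup\cE_{n+1}$. Each of its elements belongs to $\cO_n(z)$ or to $\cO_{n+1}(z)$.

\begin{lemma}\label{lem:compare}
Let $\zeta\in[0,1]$. Suppose that $\cO_n(z)=\cO_{n+1}(z)$ for all $n\ge n_0$ and all $z\in\sZ\cap[0,\zeta)$. For $n\ge n_0$ put $\mu_n:=(n-n_0)a^+(\zeta)$ and
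\[
b_n:=\min\{z\in\sZ\cap[\zeta,1]:\ p(P)\ge\mu_n\text{ for some }P\in\widehat\cO_n(z)\},
\]
with $\min\emptyset=\infty$. Then $\cO_n(z)=\cO_{n+1}(z)$ for every $z\in\sZ$ with $z<b_n$.
\end{lemma}

\begin{proof}
The set defining $b_n$ is closed. For $n=n_0$ it is all of $\sZ\cap[\zeta,1]$, and the conclusion is part of the hypothesis.

Assume the conclusion for $n$. Let $z\in\sZ$ with $\zeta\le z<b_{n+1}$, and let $P\in\widehat\cO_{n+1}(z)$. Then $p(P)<\mu_{n+1}$. We claim that $P$ is empty or $\tau(P)<b_n$.

Suppose instead that $P=(y,a)\oplus Q$ with $y\ge b_n$. Here $Q\in\cE_n\cup\cE_{n+1}$, and $y\le z$ by Lemma \ref{lem:basic}(ii). Since $y\ge b_n$, some $Q^*\in\widehat\cO_n(y)$ has slope at least $\mu_n$. The chain
\[
P^*:=(y,a^+(y))\oplus Q^*
\]
belongs to $\cE_{n+1}\cup\cE_{n+2}$. Because $\tau(Q^*)\le y$ and $y\ge\zeta$,
\[
p(P^*)=a^+(y)+m(Q^*)+\kappa y\ \ge\ a^+(\zeta)+p(Q^*)\ \ge\ \mu_{n+1}>p(P).
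\]
The chains $P$ and $P^*$ have the same top rate, so $m(P^*)>m(P)$. By \eqref{id1},
\[
U_z(P^*)-U_z(P)=\big[U_y(Q^*)-U_y(Q)\big]+(z-y)\big[m(P^*)-m(P)\big]\ge0 .
\]
Thus $P^*\in\widehat\cO_{n+1}(z)$. This contradicts $z<b_{n+1}$ and proves the claim.

By the inductive hypothesis and \eqref{iteration}, $\cE_{n+1}$ and $\cE_{n+2}$ contain the same chains with top rate below $b_n$. So every maximizer over their union belongs to both sets. It follows that $\cO_{n+1}(z)=\widehat\cO_{n+1}(z)=\cO_{n+2}(z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Every $a\in\sA(\alpha)$ satisfies $\alpha a\ge w$. Hence $\alpha>0$ and $a^-(\alpha)>0$.

We first show that $\cO_n(\alpha)\ne\cO_{n+1}(\alpha)$ for every $n$. If the sets were equal, then $\Phi_n(\alpha)=\Phi_{n+1}(\alpha)$. Take a longest chain $Q$ in $\cO_n(\alpha)$. Since $h(\alpha)\ge0$, \eqref{id1} would put the longer chain $(\alpha,a^+(\alpha))\oplus Q$ in $\cO_{n+1}(\alpha)=\cO_n(\alpha)$, a contradiction.

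Fix $\zeta\in[0,\alpha)$. Lemma \ref{lem:stationary} supplies the hypothesis of Lemma \ref{lem:compare}, and the preceding paragraph forces $b:=b_n\le\alpha$ for all $n\ge n_0$. Choose $P\in\widehat\cO_n(b)$ with $p(P)\ge\mu_n$. Since $U_b(P)\ge U_b(\emptyset)=-\frac\kappa2b^2$, we have for $z\in[\alpha,1]$
\[
U_z(P)+\frac\kappa2z^2=U_b(P)+\frac\kappa2b^2+(z-b)p(P)\ge(z-\alpha)\mu_n .
\]
Either $P\in\cE_{n+1}$, or $P\in\cO_n(b)$. In the second case $(b,a^+(b))\oplus P\in\cE_{n+1}$, and by \eqref{id2} its value at $z$ is at least $U_z(P)+h(b)$. In both cases
\[
\Phi_{n+1}(z)\ge(n-n_0)(z-\alpha)a^+(\zeta)-\frac\kappa2-\max_{[0,1]}|h| .
\]
Since $\zeta<\alpha$ is arbitrary,
\begin{equation}\label{lower}
\Phi_n(z)\ge n(z-\alpha)a^-(\alpha)-o(n)\qquad\text{uniformly in }z\in[\alpha,1].
\end{equation}
Take $z=1$ and use \eqref{value}. The last assertion follows from $U_1(P)\le\bar a|P|\le\bar aN$.
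\end{proof}

\subsection{The Profit per Player}

The lower bound \eqref{lower} is available to every manager in the hierarchy. We now use it to show that few of them keep a rate much above $\alpha$.

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Put $\ell(z):=(z-\alpha)a^-(\alpha)$. By continuity, $h(\alpha)=0$. Let $P=((z_j,a_j))_j\in\cE_N$. All estimates below are uniform in $P$.

\emph{Rates up to $\alpha$.} Fix $\zeta\in[0,\alpha)$. By Lemma \ref{lem:stationary}, a member with rate at most $\zeta$ has at most $n_0$ members below him. Hence $\sum_j(\alpha-z_j)^+\le(\alpha-\zeta)N+n_0+1$, and so
\begin{equation}\label{below}
\sum_j(\alpha-z_j)^+=o(N).
\end{equation}
If $\alpha<1$, then \eqref{single} gives $a^+(\alpha)=a^-(\alpha)$. Therefore
\begin{equation}\label{s1}
s(z;y,a)=h(y)+(z-y)a\le\ell(z)+\bar a(\alpha-y)\qquad(y\le\alpha\le z\le 1,\ a\in\sA(y)).
\end{equation}
This also holds when $\alpha=1$, since then $z=\alpha$. In that case \eqref{below}, \eqref{s1} and Lemma \ref{lem:basic}(iii) already give $V_N=o(N)$. Assume from now on that $\alpha<1$.

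\emph{Rates above $\alpha$.} For $y>\alpha$, convexity of the first term in \eqref{h} gives
\[
h(y)\le(y-\alpha)\big(a^+(y)-r\alpha\big)\le\ell(y)+\Lambda(y-\alpha)^2-r\alpha(y-\alpha).
\]
Away from $\alpha$ we use $h<\ell$ and compactness. It follows that $\ell(y)-h(y)\ge2\eta(y-\alpha)$ on $[\alpha,1]$ for some $\eta>0$. Consequently
\begin{equation}\label{s2}
s(z;y,a)\le\ell(z)+(y-\alpha)\big(\Lambda(z-y)-2\eta\big)\qquad(\alpha<y\le z\le1,\ a\in\sA(y)).
\end{equation}

Partition $(\alpha,1]$ into finitely many intervals of length at most $\eta/\Lambda$, numbered from the left. Let $x_i$ be the sum of $z_j-\alpha$ over the members whose rate lies in interval $i$. If there are such members, take the highest-ranking one. Call his rate $z$, and let $Q\in\cO_n(z)$ be the chain below him, where $|Q|\le n<N$. Apply \eqref{lower} on the left and Lemma \ref{lem:basic}(iii) with \eqref{below}--\eqref{s2} on the right:
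\[
n\,\ell(z)-o(N)\le U_z(Q)\le|Q|\,\ell(z)+o(N)+\Lambda(x_1+\dots+x_{i-1})-\eta(x_i-1).
\]
Since $\ell(z)\ge0$, induction on $i$ gives $x_i=o(N)$.

We conclude that $\sum_j|z_j-\alpha|=o(N)$. Now \eqref{s1} and \eqref{s2} with $z=1$ yield $U_1(P)\le|P|\,\ell(1)+o(N)$. Together with (b), this gives $V_N/N\to\ell(1)$. As $\ell(1)>0$, it also shows that optimal chains have length $N-o(N)$.
\end{proof}

\section{The Ladder for a Finite Menu}\label{sec:ladder}

With finitely many rates we can proceed upward through $\sZ$. At each rate a manager compares keeping that rate with handing over to a chain whose behavior is already known.

\begin{proof}[Proof of Theorem \ref{thm:ladder}]
\emph{Efforts.} Let $P^+$ be obtained from $P\in\cE_n$ by replacing each $a_j$ with $a^+(z_j)$. For $z\ge\tau(P)$,
\[
U_z(P^+)-U_z(P)=\sum_j(z-z_j)\big(a^+(z_j)-a_j\big)\ge0 .
\]
By induction on $n$, the map $P\mapsto P^+$ sends $\cE_n$ into itself, and $\cO_n(z)$ into itself for $z\in\sZ$. It preserves the rates and does not lower Player 0's payoff. We may therefore consider only chains with $P=P^+$.

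\emph{Types.} Regard a chain in $\cE_n$ as having $n$ positions, of which $n-|P|$ are vacant. A vacant position has \emph{type} $0$, and a position with rate $\alpha_j$ has type $j$. Other positions have no type. A position of type $j$ contributes $\ell_j(z)$ to the sum in Lemma \ref{lem:basic}(iii).

The slopes of $\ell_0,\dots,\ell_d$ increase strictly. Indeed $a^+(\alpha_1)>0$. For $i\ge1$, equality $a^+(\alpha_{i+1})=a^+(\alpha_i)$ would give
\[
h(\alpha_{i+1})=\ell_i(\alpha_{i+1})-\frac r2(\alpha_{i+1}^2-\alpha_i^2),
\]
contrary to \eqref{ladder}. Since also $\ell_{i+1}(\alpha_{i+1})\ge\ell_i(\alpha_{i+1})$, we obtain
\begin{equation}\label{order}
\ell_j(z)\le\ell_i(z)\quad\text{for }j<i\text{ and }z\ge\alpha_i,\quad\text{strictly if }z>\alpha_i .
\end{equation}

\emph{Induction over the menu.} Fix $z\in\sZ$, and let $i$ be the number of rungs strictly below $z$. Let $\cE_n^{<z}$ consist of $\emptyset$ and the chains in $\cE_n$ with top rate below $z$. Our inductive hypothesis, uniform in $n$, is:
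\begin{quote}
In every chain of $\cE_n^{<z}$, all but $O(1)$ positions have a type. In some chain of $\cE_n^{<z}$, all but $O(1)$ positions have type $i$.
\end{quote}
This is clear for the lowest rate. We extend it to the chains with top rate at most $z$, replacing $i$ by $i+1$ if $z$ is a rung.

Let $\Psi_n$ be the maximum of $U_z$ on $\cE_n^{<z}$. By \eqref{order} and Lemma \ref{lem:basic}(iii), every maximizer has type $i$ in all but $O(1)$ positions. The number $\psi_n:=\Psi_n-n\ell_i(z)$ is determined by the contents of the exceptional positions and by the set of rates that occur. Hence $\psi_n$ takes only finitely many values.

By Lemma \ref{lem:basic}(ii) and \eqref{id1}, $\Phi_{n+1}(z)=\max\{\Psi_{n+1},\Phi_n(z)+h(z)\}$. Since $\Phi_0(z)=\Psi_0$,
\[
\Phi_n(z)-nh(z)=\max_{0\le t\le n}u_t,\qquad u_t:=\psi_t+t\big(\ell_i(z)-h(z)\big).
\]
Every chain in $\cO_n(z)$ consists of $n-t$ members with rate $z$ above a chain of $\cE_t^{<z}$ attaining $\Psi_t$, where $t$ attains this maximum.

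If $z$ is not a rung, then $h(z)<\ell_i(z)$. This forces $n-t=O(1)$, and the hypothesis extends.

If $z=\alpha_{i+1}$, the members with rate $z$ have type $i+1$, so the first half of the hypothesis extends. Moreover, either $u_t\to-\infty$ or $u_t$ takes finitely many values. In both cases $u_t$ attains its supremum over all $t\ge0$ at some $t_0$. A chain attaining $\Psi_{t_0}$ lies in $\cO_{t_0}(z)$. Adding members with rate $z$ one at a time produces a chain in $\cO_n(z)$ for each $n\ge t_0$. It has $n-t_0$ positions of type $i+1$, which gives the second half.

\emph{Conclusion.} After the highest rate, the hypothesis holds for all of $\cE_N$, with $i=d$. The theorem follows from \eqref{value}, Lemma \ref{lem:basic}(iii), and \eqref{order} at $z=1$.
\end{proof}

\section{Accumulating Shocks}\label{sec:cumulative}

Suppose now that each player produces his own noisy output and is paid on the gross output of his division. We replace \eqref{dyn} by
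\[
dX_k=(A_k+\cdots+A_N)\,dt+\sigma(dB_k+\cdots+dB_N),
\]
with independent $B_k$. In this section all players are always employed, $\sZ=[0,1]$ and $w=0$. We define $h$ by \eqref{h} with $r:=\gamma\sigma^2$, which is again $\gamma$ times the variance rate of $X_k-X_{k+1}$.

\begin{theorem}\label{thm:cumulative}
In the model of this section:
\begin{enumerate}
\item[(a)] $V_N\ge N\max_{[0,1]}h$.
\item[(b)] If $h<0$ on $(0,1]$ and $c(a)\ge\varepsilon a$ on $\sA$ for some $\varepsilon\in(0,1]$, then $V_N=O(\sqrt N)$.
\item[(c)] If $\sA=[0,1]$ and $c(a)=a^2/2$, then
\[
V_N\sim\frac{1-r}2N\quad(r<1),\qquad V_N\asymp N^{2/3}\quad(r=1),\qquad V_N\asymp N^{1/2}\quad(r>1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
A player with rate $z$ who has $n$ players below him and offers the rate $y$ bears the risk premium $\frac r2z^2+\frac{rn}2(z-y)^2$. For a chain of length $n$, accordingly redefine
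\[
K(P):=\sum_{j=1}^n\Big[c(a_j)+\frac r2z_j^2+\frac{r(n-j)}2(z_j-z_{j+1})^2\Big],\qquad
U_z(P):=z\,m(P)-K(P)-\frac{rn}2(z-\tau(P))^2,
\]
and omit $\emptyset$ from $\cE_{n+1}$ in \eqref{iteration}. The proof of Proposition \ref{prop:reduction} applies with this premium. It gives the salary $-h(Z_k)-\Phi_{N-k}(Z_k)$, the expected pay rate $K(P_k)$, and $V_N=\max_{\cE_N}(m-K)$.

When $|Q|=n$, identity \eqref{id1} holds with $r(n+1)$ in place of $\kappa$. The last term of \eqref{id2} becomes $rn(z-y)(y-\tau(Q))-\frac r2(z-y)^2$. Hence Lemma \ref{lem:basic}(i) and (ii) remain valid, and $U_z(P)\le\sum_js(z;z_j,a_j)$.

(a) A chain $P\in\cE_N$ with top rate $z$ satisfies
\[
m(P)-K(P)\ge U_z(P)=h(z)+\Phi_{N-1}(z)\ge Nh(z).
\]

(b) Let $n\ge1$, $J:=\lceil\sqrt n\,\rceil$ and $\delta:=z/J$. Since $h\ge-r/2$ and $n\delta^2\le1$, identity \eqref{id1} gives $\Phi_{j+1}(y+\delta)\ge\Phi_j(y)-r$ for $j<n$ and $0\le y\le1-\delta$. Starting from $\Phi_{n-J}(0)\ge0$ and taking $J$ steps, we obtain $\Phi_n(z)\ge-2r\sqrt n$.

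Members with rate below $\varepsilon$ exert no effort, so their terms $s(z;y,a)$ are nonpositive. Choose $\eta>0$ with $h\le-2\eta$ on $[\varepsilon,1]$, and partition $[\varepsilon,1]$ into finitely many intervals of length at most $\eta/(\bar a+1)$. Given $P\in\cE_N$, let $L_i$ count the members with rate in the $i$th interval from the left. If $L_i>0$, the highest-ranking of them has a rate $z$ and a chain $Q$ below him with
\[
-2r\sqrt N\le U_z(Q)\le\bar a(L_1+\dots+L_{i-1})-\eta(L_i-1).
\]
By induction $L_i=O(\sqrt N)$. Hence $m(P)=O(\sqrt N)$.

(c) For $n\ge1$, there is one chain in $\cE_n$ with each top rate $y$, and it has $m=M_ny$ and $K=(M_n+D_n)y^2/2$. This holds with $M_1=1$ and $D_1=r$. If it holds for $n$, a manager with rate $z$ chooses $y=(1-x_n)z$, where $x_n:=D_n/(M_n+D_n+rn)$. Substitution gives the claim for $n+1$, with
\[
M_{n+1}=1+(1-x_n)M_n,\qquad D_{n+1}=r+rnx_n=D_n+r-x_n(M_n+D_n).
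\]
Moreover $V_N=M_N^2/(2(M_N+D_N))$.

From $D_{n+1}\le r+rnD_n/(D_n+rn)$, induction gives $D_n\le r(1+\sqrt n)$. Thus $x_n\le2/\sqrt n$, and a second induction gives $M_n\ge\sqrt n/4$. The difference $G_n:=M_n-D_n$ satisfies
\[
G_1=1-r,\qquad G_{n+1}=G_n+1-r+x_nD_n .
\]

Suppose $r<1$. Then $G_n\ge(1-r)n$, so $x_n\le D_n/n$ and $D_{n+1}\le r+rD_n$. Hence $D_n$ is bounded and $M_n=(1-r)n+O(\log n)$.

Suppose $r>1$, and put $\theta:=1/r$ and $W_n:=M_n-\theta D_n$. Then
\[
W_{n+1}=\big(1-(1-\theta)x_n\big)W_n+\theta^2x_nD_n
\]
is a convex combination of $W_n$ and $\theta^2D_n/(1-\theta)$. Hence $W_n=O(\sqrt n)$, and $M_n\asymp M_n+D_n\asymp\sqrt n$.

Suppose $r=1$. Then $G_n$ is nonnegative and nondecreasing, and $D_n\le M_n\le n$. Put $H:=G_{2n}+4\sqrt{2n}$, which bounds $M_j+D_j$ for $j\le2n$. Summing the recursion for $D_j$ over $n\le j<2n$ gives, for large $n$,
\[
\frac n2\le\sum_jx_j(M_j+D_j)\le\frac Hn\sum_jD_j .
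\]
By the Cauchy--Schwarz inequality,
\[
H\ge G_{2n}\ge\frac1{6n}\sum_jD_j^2\ge\frac{n^2}{24H^2}.
\]
Thus $G_n\ge3\eta n^{2/3}$ for some $\eta>0$ and all large $n$. It follows that $D_{n+1}\le1+(1-\eta n^{-1/3})D_n$, so $D_n=O(n^{1/3})$. Finally $G_{n+1}-G_n\le D_n^2/n=O(n^{-1/3})$, and $M_n\asymp M_n+D_n\asymp n^{2/3}$.
\end{proof}

\section{Examples: Quadratic and Cubic Costs}\label{sec:examples}

We return to the model of Section \ref{sec:setting}, with $\sA=[0,1]$.

\paragraph{Gains from a higher outside wage.}
Let $c(a)=a^2/2$ and $\sZ=[0,1]$, so that $h(z)=(1-r)z^2/2-w$. The hierarchy has bounded size if $2w>1-r$. Otherwise put
\[
\alpha=\sqrt{\frac{2w}{1-r}},\qquad q:=\frac{1+r}{1-r}.
\]
Condition \eqref{single} holds exactly when $q\alpha>1$, and then
\[
V_N/N\to\alpha(1-\alpha).
\]
In the region $1/q<\alpha<1/2$ this limit is strictly increasing in $w$, in $\sigma$ and in $\gamma$. For example, if $r=1/2$ it equals $2\sqrt w-4w$, which rises from $2/9$ to $1/4$ as $w$ runs from $1/36$ to $1/16$. The reason is that a higher wage makes low rates unsustainable. A manager who cuts his subordinate's rate too far then loses almost all the output below him, so the hierarchy settles at a higher rate.

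\paragraph{A geometric ladder.}
Keep the quadratic cost, with $2w\le1-r$, and let $\sZ=\{0,1/M,\dots,1\}$. For $i\ge1$,
\[
h(z)-\ell_i(z)=\frac{1-r}2(z-\alpha_i)(z-q\alpha_i).
\]
So $\alpha_1$ is $\alpha$ rounded up to the menu, and $\alpha_{i+1}$ is $q\alpha_i$ rounded up. Let $f(z):=z-(1+r)z^2/2$, and note that $f(1/q)=f(1)$. Theorem \ref{thm:ladder} gives
\[
\lim_{M\to\infty}\lim_{N\to\infty}V_N/N=f(\beta)-w,
\]
where $\beta$ is the unique number of the form $\alpha q^j$, $j\in\mathbb Z$, in $(1/q,1]$. The term $f(\beta)$ is periodic in $\log w$, with period $2\log q$. As $w\downarrow0$ it oscillates between $(1-r)/2$ and $1/(2(1+r))$ and has no limit.

\paragraph{A discontinuous collapse.}
Let $c(a)=a^3/3$, $\sZ=[0,1]$ and $r>1$. Effort at the rate $z$ is $\sqrt z$, and $h(z)=\frac23z^{3/2}-\frac r2z^2-w$ is largest at $z=r^{-2}$. The threshold is $w_c=1/(6r^3)$. At $w=w_c$, Theorem \ref{thm:main}(c) shows that $N-o(N)$ players are employed and
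\[
V_N/N\to\frac1r\Big(1-\frac1{r^2}\Big)>0 .
\]
For every $w>w_c$, employment and profit are bounded in $N$.

\end{document}
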